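# RATE-OPTIMAL ESTIMATION FOR NESTED REGRESSION MODELS WHOSE LINK FUNCTIONS ARE ONLY MONOTONE

Claude

*Autonomous unpublished manuscript*

This paper studies regression functions that are built from sums and compositions of unknown monotone functions. No smoothness is assumed. The minimax rate is found, up to logarithmic factors, for every architecture and every $L_p$ loss with $1\le p<\infty$. It depends only on two integers that count bottlenecks in the graph of the model, and the $L_2$ rate is attained by least squares without a penalty. If the functions are univariate and each covariate enters once, the one-dimensional $L_1$ rate $n^{-1/3}$ holds at any depth and in any dimension. In contrast, two hidden units that share the covariates make estimation as hard as unrestricted multivariate isotonic regression.

**1. Introduction.** This paper asks whether shape restrictions can replace smoothness in nested regression models. Horowitz and Mammen [13] showed that a network of unknown univariate functions with $k\ge2$ derivatives can be estimated with rate $n^{-k/(2k+1)}$. Neither depth nor repeated use of a covariate affects this rate. Their framework admits monotonicity constraints, but only in addition to smoothness.

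Here the unknown functions are monotone and otherwise arbitrary. Monotonicity is often all that subject-matter theory supplies, and it permits estimation without a smoothing parameter. It also defeats the usual proofs, which pass supremum-norm approximations through Lipschitz links. A monotone link can turn an arbitrarily small error in its argument into a jump.

The simplest case is the generalized additive model

$$Y=F[m_1(X^1)+\cdots+m_d(X^d)]+U, \tag{1}$$

where $F,m_1,\ldots,m_d$ are nondecreasing and $F$ is bounded. We show that, up to logarithms, the minimax $L_1$ risk is $n^{-1/3}$ and the minimax squared $L_2$ risk is $n^{-1/2}$, for every $d\ge 2$. The same holds for the nested models of [13] at any depth, provided that no covariate is repeated. Repetition changes the answer. In the model

$$Y=F\Big[g_1\Big\{\sum_{j=1}^d m_{1j}(X^j)\Big\}+g_2\Big\{\sum_{j=1}^d m_{2j}(X^j)\Big\}\Big]+U, \tag{2}$$

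with all functions nondecreasing, the two risks are $n^{-1/(d+2)}$ and $n^{-1/d}$. These are the rates for an arbitrary monotone function of $d$ variables. If $F$ is the identity, the rates are again those of (1).

Much is known about models without nested links. Additive isotonic regression is treated by Mammen and Yu [19] and Ren [21]. Chen and Samworth [6] proved consistency in shape-restricted additive and index models. Balabdaoui, Durot and Jankowski [1] obtained the rate $n^{-1/3}$ for a monotone link with a linear index. For unrestricted monotone functions of several variables, Gao and Wellner [10] bounded the entropy. Chatterjee, Guntuboyina and Sen [5], Han, Wang, Chatterjee and Samworth [12] and Han [11] showed that least squares attains $n^{-1/d}$ up to logarithms, and Deng and Zhang [8] treated $L_p$ losses. Fang, Guntuboyina and Sen [9] avoid the curse of dimensionality through a stronger notion of monotonicity.

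Rates for compositions have been developed by Juditsky, Lepski and Tsybakov [15], Baraud and Birgé [2], Schmidt-Hieber [24], Kohler and Langer [16] and Liu, Chatzi and Lai [18], under smoothness assumptions on the links. Mikulincer and Reichman [20] study the expressive power of monotone networks with a fixed activation function. We know of no earlier minimax theory for networks of unknown functions that are only monotone.

Our general model is an arbitrary acyclic network. Its components may have several arguments, and covariates and hidden variables may be used any number of times. We attach two integers $r$ and $R\in\{r,r+1\}$ to its graph. The main result is that, for the regression function $H$ and up to logarithmic factors,

$$\inf_{\bar H}\sup_H E\int|\bar H-H|^p\,dP\ \asymp\ n^{-p/(r+2)}+n^{-1/R},\qquad 1\le p<\infty. \tag{3}$$

An example from Section 4 of [13] shows why the graph matters:

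$$H(x)=m[m_1\{m_{1,1}(x_1)+m_{1,2}(x_2)\}+m_2\{m_{2,1}(x_1)+m_{2,2}(x_3)\}]. \tag{4}$$

Put $k_j=\lceil Nx_j\rceil$ and take an irrational $\theta\in(0,1)$. Let the two inner sums be $\theta k_1+k_2$ and $(1-\theta)k_1+k_3$. The first determines $(k_1,k_2)$. If $m_2$ is the identity and $m_1$ is a small perturbation of it, the argument of $m$ becomes $k_1+k_2+k_3+\eta\phi(k_1,k_2)$, where $\phi$ is arbitrary. The link $m$ can magnify the last term, so one univariate function carries $N^2$ visible parameters. A closely related device was used by Rosenbloom [23] to compute slice functions with monotone real circuits; see also Hrubeš and Pudlák [14]. We determine how many parameters each component of a network can carry in this way, and we prove that no other mechanism yields more.

Section 2 introduces the estimators and treats model (1). Section 3 defines $r$ and $R$ and states the main theorems. Section 4 discusses decreasing components, smooth components and unknown architectures. Section 5 treats regression quantiles, and Section 6 concludes. All proofs are collected in Section 7.

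**2. Optimal estimation in generalized additive models.** We observe

$$Y_i=H(X_i)+U_i,\qquad i=1,\ldots,n,$$

with $n\ge3$, and we write $\delta_n=(\log n)/n$. In this section $\mathcal H$ is the class of functions $F[m_1(x_1)+\cdots+m_d(x_d)]$ with nondecreasing $m_j:\mathbb R\to\mathbb R$ and $F:\mathbb R\to[0,1]$. The definitions below also apply to the classes of later sections. Inequalities between vectors are coordinatewise.

The first estimator is ordinary least squares: $\widehat H$ minimizes $\sum_i\{Y_i-G(X_i)\}^2$ over $G\in\mathcal H$.

The second estimator requires the residuals to be small on a family of sets, in the spirit of Yatracos [25] and Davies and Kovac [7]. A *step function of size $K$* is specified by points $\gamma_1,\ldots,\gamma_K$ and real values $c_1,\ldots,c_{K+1}$. Its value at $y$ is $c_l$, where $l$ is the first index with $y\le\gamma_l$, and $l=K+1$ if there is none. We also allow the version with $\ge$ in place of $\le$.

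Let $\mathcal S_K$ be the class obtained when every unknown function in the model is a step function of size $K$, monotone or not. Let $\mathcal B_K$ consist of the sets $\{x:G(x)>G'(x)\}$ with $G,G'\in\mathcal S_K$. With $n_B=\#\{i:X_i\in B\}$, put

$$T(G)=\sup_{K\ge1}\ \sup_{B\in\mathcal B_K}\frac{\big|\sum_{i:X_i\in B}\{Y_i-G(X_i)\}\big|}{(n_BK\log n)^{1/2}+K\log n}. \tag{5}$$

The estimator $\widetilde H$ minimizes $T$ over $\mathcal H$.

Neither estimator has a tuning parameter, and both minima exist. Indeed, for given inner functions, the possible fitted values are the vectors in $[0,1]^n$ that respect the ordering of the arguments of the outermost function. These form a compact set, and only finitely many orderings occur. Our bounds hold for all minimizers simultaneously, with outer probability where measurability is in doubt.

We use the following assumptions.

(A1) The pairs $(X_i,U_i)$ are independent and identically distributed. The law $P$ of $X_i$ satisfies $P\le c_P\mu$ for a constant $c_P$ and a product probability measure $\mu$ on $[0,1]^d$, $d\ge2$.

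(A2) $E[U_i|X_i]=0$ and $E[\exp(t_U|U_i|)|X_i]\le c_U$ for constants $t_U,c_U>0$.

(A3) $H\in\mathcal H$.

Assumption (A1) covers every bounded density and allows discrete covariates. Some condition of this kind is needed. If $X=(V,1-V)$ with $V$ uniform, then $m_1(V)+m_2(1-V)$ can be any function of $\lceil NV\rceil$, for any $N$, and uniformly consistent estimation is impossible. Assumption (A2) is the tail condition of [13].

For lower bounds we take $P$ uniform on $[0,1]^d$ and $U_i\sim N(0,\sigma^2)$ independent of $X_i$, with $\sigma>0$ fixed. In that experiment let

$$\mathcal M_{n,p}=\inf_{\bar H}\sup_{H\in\mathcal H}E\int|\bar H-H|^p\,dP,$$

where the infimum is over all estimators. Throughout, $1\le p<\infty$. The letters $c$ and $C$ denote positive constants that depend only on the architecture, on $p$ and on the constants in the assumptions.

THEOREM 2.1. *Let* (A1)–(A3) *hold for model* (1). *Then $E\int(\widehat H-H)^2dP\le C\delta_n^{1/2}\log n$ and*

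$$E\int|\widetilde H-H|^p\,dP\le\begin{cases}C\delta_n^{p/3},&p<3/2,\\ C\delta_n^{1/2},&p>3/2.\end{cases}$$

*Moreover, $\mathcal M_{n,p}\ge c(n^{-p/3}+n^{-1/2})$.*

For $p<3/2$, the unknown link and the $d$ components therefore cost at most a logarithmic factor, compared with a single monotone function of one variable. For larger $p$ the risk is governed by links with a jump, whose location in covariate space must be estimated.

**3. Optimal estimation in monotone networks.** An *architecture* $\mathcal N$ is a finite directed acyclic graph with three kinds of vertices.

- The *covariates* $1,\ldots,d$ have no parents.
- Each *component* $a$ has $d_a\ge1$ parents, called its arguments. They are covariates or sums.
- Each *sum* has one or more parents, all of which are components.

One component, the *output* $o$, has no child. Every other component has exactly one child. Covariates and sums may have any number of children, and every vertex has a path to $o$.

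Each component carries a nondecreasing Borel function $m_a:\mathbb R^{d_a}\to\mathbb R$, and $m_o$ takes values in $[0,1]$. Given $x\in[0,1]^d$, values are assigned to covariates $j$, components $a$ and sums $v$ by

$$u_j=x_j,\qquad u_a=m_a(u_w:w\to a),\qquad u_v=\sum_{a\to v}u_a.$$

The class $\mathcal H=\mathcal H(\mathcal N)$ consists of the functions $H(x)=u_o$. A sum may have a single term, so components can be composed directly. The monotone versions of the models in [13], of hierarchical composition models and of Kolmogorov–Arnold networks with an outer link are all of this form.

We now define $r$ and $R$. A vertex *feeds* the component $a$ if there is a path of positive length from it to $a$. Let $j$ be a covariate that feeds $a$. The vertices that lie on every path from $j$ to $o$ include $j$, and all such paths visit them in the same order. The last of these vertices that feeds $a$ is the *bottleneck* $z_a(j)$. Put

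$$r(a)=\#\{z_a(j):j\text{ feeds }a\},\qquad R(a)=\begin{cases}r(a),&\text{if every covariate feeds }a,\\ r(a)+1,&\text{otherwise,}\end{cases}$$

and

$$r=\max_a r(a),\qquad R=\max_aR(a).$$

These numbers can be read off the dominator tree of the reversed graph and are easy to compute [17]. We have $r\le R\le r+1$ and $R\le d$. A component whose arguments are all covariates shows that $R\ge2$. Thus the possible pairs are ordered by $r+R$:

$$(1,2),\ (2,2),\ (2,3),\ (3,3),\ \ldots,\ (d,d).$$

THEOREM 3.1. *Let* (A1)–(A3) *hold with $\mathcal H=\mathcal H(\mathcal N)$.*

(i) *With probability at least $1-1/n$,*

$$P\{x:|\widetilde H(x)-H(x)|>\tau\}\le C\big(\delta_n\tau^{-(r+2)}\big)^{1/R}\qquad\text{for all }0<\tau\le1. \tag{6}$$

*Consequently,*

$$E\int|\widetilde H-H|^p\,dP\le\begin{cases}C\delta_n^{p/(r+2)},&p<(r+2)/R,\\ C\delta_n^{1/R}\log n,&p=(r+2)/R,\\ C\delta_n^{1/R},&p>(r+2)/R.\end{cases}$$

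(ii) *The least squares estimator satisfies $E\int(\widehat H-H)^2dP\le C\delta_n^{1/R}$ if $R\ge3$. If $R=2$, the same bound holds with an additional factor $\log n$.*

THEOREM 3.2. *For every architecture,*

$$\mathcal M_{n,p}\ge c\big(n^{-p/(r+2)}+n^{-1/R}\big). \tag{7}$$

*This remains true if all components except the output are required to be infinitely differentiable, with their derivatives of orders $1,\ldots,k$ bounded by a given positive constant.*

The two theorems give (3). The last sentence of Theorem 3.2 shows that dropping the smoothness bound on the outermost link alone can bring back the full curse of dimensionality.

Table 1 lists some examples. Its last row is known [5, 8, 12] and is included for comparison.

TABLE 1. *Minimax risks, up to logarithmic factors*

| Model | $(r,R)$ | $L_1$ | Squared $L_2$ |
|---|---|---|---|
| Univariate components, each covariate and sum used once, any depth | $(1,2)$ | $n^{-1/3}$ | $n^{-1/2}$ |
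| Model (4) | $(2,3)$ | $n^{-1/4}$ | $n^{-1/3}$ |
| $F[\sum_{j<l}m_{jl}(x_j,x_l)]$, $d\ge3$ | $(2,3)$ | $n^{-1/4}$ | $n^{-1/3}$ |
| Monotone function of $s\ge2$ additive indices with disjoint covariates | $(s,s)$ | $n^{-1/(s+2)}$ | $n^{-1/s}$ |
| Model (2) | $(d,d)$ | $n^{-1/(d+2)}$ | $n^{-1/d}$ |
| Any monotone function | $(d,d)$ | $n^{-1/(d+2)}$ | $n^{-1/d}$ |

For instance, take $a=m_1$ in (4). The bottleneck of $x_2$ is the first inner sum. The bottleneck of $x_1$ is $x_1$ itself, and $x_3$ does not feed $a$. Hence $r(a)=2$ and $R(a)=3$.

If $\mathcal N$ is a tree, the bottlenecks of a component are its arguments, so $r=\max_ad_a$. In that case $R=r+1$ unless each component with $r$ arguments is fed by all covariates. Thus a component that sees only some of the covariates costs one more dimension in $L_2$ than it has arguments.

**4. Decreasing components, smooth components and unknown architectures.** Suppose first that each component is required to be nondecreasing in some specified arguments and nonincreasing in the others. Give the corresponding arcs the signs $+1$ and $-1$, and give arcs into sums the sign $+1$. The sign of a path is the product of the signs of its arcs.

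THEOREM 4.1. *If, for each covariate, all paths from it to $o$ have the same sign, then Theorems 3.1 and 3.2 apply after some covariates are reflected. Otherwise, $\mathcal M_{n,p}\ge2^{-p-2}$ for all $n$.*

This completes the classification. Either the rate is (3), or no estimator is uniformly consistent. For a tree, the first case holds for every choice of signs.

By Theorem 3.2, smoothness is of no use below a link that is only monotone. The next result shows that smooth functions placed above monotone networks cost nothing. Let $\mathcal N_1,\ldots,\mathcal N_Q$ be architectures, each on some of the covariates. One that uses a single covariate has the pair $(1,1)$. Let $(r,R)$ be the largest of their pairs, and suppose that $R\ge2$.

(A4) $\mathcal P$ is a class of Borel functions $\Psi:[0,1]^d\times[0,1]^Q\to[0,1]$ that are Lipschitz in the second argument with a common constant. For every integer $L\ge1$, it is covered by $\exp(CL)$ supremum-norm balls of radius $1/L$.

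A known Lipschitz link satisfies (A4). So does any fixed network of uniformly bounded and uniformly Lipschitz univariate functions, monotone or not.

THEOREM 4.2. *Let* (A1)–(A4) *hold with*

$$\mathcal H=\{\Psi(x,H_1(x),\ldots,H_Q(x)):\Psi\in\mathcal P,\ H_q\in\mathcal H(\mathcal N_q)\}.$$

*There is an estimator with the properties in Theorem 3.1*(i). *If $\mathcal P$ contains the average of the last $Q$ coordinates, then* (7) *holds.*

In particular, an average of any fixed number of functions of the form (1) has the rates of (1). In model (2), it is the unknown outer link that changes the squared $L_2$ risk from $n^{-1/2}$ to $n^{-1/d}$.

Finally, suppose only that the architecture belongs to a finite list, such as the list of all architectures of a given size. In (5), let $\mathcal S_K$ be the union of the corresponding classes. Among the architectures whose class contains a function with $T\le\lambda$, choose one with the smallest $r+R$. Let $\widetilde H_\lambda$ be such a function, or zero if there is none.

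THEOREM 4.3. *Let* (A1) *and* (A2) *hold. There is a $\lambda_0$, depending only on the list, $t_U$ and $c_U$, with the following property. For fixed $\lambda\ge\lambda_0$, the estimator $\widetilde H_\lambda$ satisfies Theorem 3.1*(i) *for every listed $\mathcal N$ and every $H\in\mathcal H(\mathcal N)$, with constants that also depend on $\lambda$ and on the list.*

**5. Regression quantiles.** Fix $0<\alpha<1$, and let $H$ be the conditional $\alpha$-quantile of $Y$. No moments are needed in this case. In place of (A2) we assume the following.

(A2′) $\Pr(U_i\le0|X_i)=\alpha$. For some $\varepsilon>0$ and all $0\le s\le1$, both $\Pr(0<U_i\le s|X_i)$ and $\Pr(-s<U_i\le0|X_i)$ are at least $\varepsilon s$.

Define $T_\alpha$ by replacing $Y_i-G(X_i)$ in (5) with $I[Y_i\le G(X_i)]-\alpha$.

THEOREM 5.1. *Let* (A1), (A2′) *and* (A3) *hold with $\mathcal H=\mathcal H(\mathcal N)$. Every minimizer of $T_\alpha$ over $\mathcal H$ has the properties in Theorem 3.1*(i).

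The lower bound (7) also applies here, because normal errors can be shifted to have $\alpha$-quantile zero.

**6. Conclusions and extensions.** For smooth networks, the rate is determined by the components taken one at a time. For monotone networks it is determined by the way in which they are connected. A component acts like a monotone function of its bottlenecks, however few arguments it has. Monotonicity can replace smoothness without loss of dimension reduction exactly to the extent that every component has few bottlenecks.

Several questions remain open. The upper and lower bounds differ by logarithmic factors. We do not know whether least squares is also optimal in $L_1$. Both estimators solve nonconvex problems, and we make no claim that they can be computed in polynomial time. It would also be of interest to have the corresponding classification for convex components.

**7. Proofs.** Theorem 2.1 is the case $(r,R)=(1,2)$ of Theorems 3.1 and 3.2. We begin with three lemmas, of which the first is the main step.

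LEMMA 7.1. *Let $G\in\mathcal H(\mathcal N)$, let $N\ge1$ be an integer, and let $\mathcal T$ be a set of $L\ge1$ real numbers. There are $G^-,G^+\in\mathcal S_K$, with*

$$K\le CL^{r+1-R}N^{R-1}, \tag{8}$$

*such that $0\le G^-\le G\le G^+\le1$ on $[0,1]^d$ and*

$$\mu\{G^-\le t<G^+\}\le C/N\qquad\text{for every }t\in\mathcal T.$$

*This also holds for $d=1$.*

PROOF. A *ray* is a set $(t,\infty)$ or $[t,\infty)$. Fix $L$ rays and a component $a$. We will replace $m_a$ by a nondecreasing step function whose size satisfies (8) and whose values are values of $m_a$. The resulting function $G'$ will satisfy

$$G'\ge G,\qquad \mu\{G\notin I,\ G'\in I\}\le d/N\quad\text{for each of the rays }I. \tag{9}$$

The new network has the same architecture. We can therefore repeat the construction for each component in turn and add the errors. This gives $G^+$. The same construction applied to $1-G(\mathbf 1-x)$, which also belongs to $\mathcal H(\mathcal N)$, gives $G^-$.

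STEP 1. In this step we express the network through the bottlenecks of $a$.

Put $q=r(a)$, and list the bottlenecks $z_1,\ldots,z_q$ in topological order. Let $J_s$ be the set of covariates with bottleneck $z_s$. Let $J_0$ be the set of covariates that do not feed $a$.

We use one elementary fact. If a set $V$ of vertices meets every path from a covariate to a vertex $w$, then $u_w$ is a nondecreasing Borel function of $(u_v)_{v\in V}$. This function is obtained by evaluating the network with the values on $V$ prescribed.

Consider a path from a covariate $j\notin J_s$ to $z_s$. Since $j$ feeds $a$, we have $j\in J_{s'}$ for some $s'\ge1$ with $s'\ne s$. Suppose that the path avoids $z_{s'}$. Then every path from $z_s$ to $o$ contains $z_{s'}$. Hence $z_{s'}$ lies after $z_s$ on every path from $J_s$ to $o$, which contradicts the definition of $z_s$. So the path contains $z_{s'}$, and $s'<s$. It follows that

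$$u_{z_s}=\psi_s(x_{J_s},u_{z_1},\ldots,u_{z_{s-1}}). \tag{10}$$

Write $u_z=(u_{z_1},\ldots,u_{z_q})$. Every path from a covariate to an argument of $a$ contains a bottleneck, so the vector of arguments of $a$ is a function $\chi(u_z)$. Every path from a covariate to $o$ contains a bottleneck or starts in $J_0$. Prescribing the value at $a$ as well, we get

$$G(x)=\Phi\big(m_a(\chi(u_z)),\,u_z,\,x_{J_0}\big). \tag{11}$$

The functions $\psi_s$, $\chi$ and $\Phi$ are nondecreasing, and none of them involves $m_a$.

STEP 2. The bottleneck values may be dependent. We represent them as a monotone function of independent uniform variables, using the transformation of Rosenblatt [22].

Let $X\sim\mu$. For $w\in(0,1]$, let $\kappa_s(w;y_1,\ldots,y_{s-1})$ be the left-continuous $w$-quantile of the bounded variable $\psi_s(X_{J_s},y_1,\ldots,y_{s-1})$. It is nondecreasing in all its arguments. For $w\in(0,1]^q$, define recursively

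$$\zeta_s(w)=\kappa_s\big(w_s;\zeta_1(w),\ldots,\zeta_{s-1}(w)\big).$$

Then $\zeta=(\zeta_1,\ldots,\zeta_q)$ is nondecreasing. Let $W$ be uniform on $(0,1]^q$ and independent of $X$. The blocks $X_{J_0},\ldots,X_{J_q}$ are independent, so (10) shows that

$$(\zeta(W),X_{J_0})\ \text{ has the same law as }\ (u_z(X),X_{J_0}). \tag{12}$$

Put $y(w)=\chi(\zeta(w))$, and let $y^*$ be the vector of arguments of $a$ at $x=\mathbf 1$. By induction on $s$, we have $\zeta_s(w)\le u_{z_s}(\mathbf 1)$. Hence $y(w)\le y^*$.

STEP 3. We now round $m_a$ upward. Let $\Gamma$ be a finite set consisting of $y^*$ and some of the points $y(w)$. Define

$$m_a'(y)=\min\{m_a(\gamma):\gamma\in\Gamma,\ y\le\gamma\},$$

with the value $m_a(y^*)$ if the set is empty. This function is nondecreasing. Listing $\Gamma$ by increasing values of $m_a$ shows that it is a step function of size $\#\Gamma$. It is at least $m_a$ on $\{y\le y^*\}$, so $G'\ge G$.

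Put

$$h(w,\xi)=\Phi(m_a(y(w)),\zeta(w),\xi),\qquad h'(w,\xi)=\Phi(m_a'(y(w)),\zeta(w),\xi).$$

By (11) and (12), the pair $(h,h')(W,X_{J_0})$ has the law of $(G,G')(X)$. By monotonicity,

$$w\le g\ \text{ and }\ y(g)\in\Gamma\quad\text{imply}\quad h'(w,\xi)\le h(g,\xi). \tag{13}$$

Divide $(0,1]^q$ into $N^q$ congruent half-open cubes, indexed by their upper corners $g$. Group the cubes into diagonal chains $g,\,g+\mathbf 1/N,\,g+2\cdot\mathbf 1/N,\ldots$. There are at most $qN^{q-1}$ chains. We use one of two choices of $\Gamma$.

(a) Include $y(g)$ for all corners $g$. Then $\#\Gamma\le N^q+1$.

(b) Suppose that $J_0$ is empty, so that there is no argument $\xi$. For each ray $I$ and each chain, include $y(g)$ for the last corner $g$ of the chain with $h(g)\notin I$, if there is one. Then $\#\Gamma\le LqN^{q-1}+1$.

Fix $\xi$ and a ray $I$. With either choice, (13) shows that $h'(\cdot,\xi)\notin I$ throughout every cube whose corner satisfies $h(g,\xi)\notin I$. On the other hand, if $h(g,\xi)\in I$, then $h(\cdot,\xi)\in I$ throughout all later cubes of the same chain. So the set $\{w:h\notin I,\ h'\in I\}$ meets at most one cube of each chain. Its volume is at most $q/N$, which proves (9).

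It remains to check (8). If $q\le R-1$, choice (a) satisfies (8). Otherwise $q=r=R$. Then $R(a)=r(a)$, so $J_0$ is empty, and choice (b) satisfies (8). □

LEMMA 7.2. *For any $n\ge2$ points and any $K\ge1$, the sets in $\mathcal B_K$ pick out at most $n^{CK}$ different subsets of these points.*

PROOF. We count layer by layer, as for threshold networks [3]. We may assume that $K\le n$, since there are only $2^n$ subsets. Fix for each step function whether it uses $\le$ or $\ge$. The number of such choices is bounded. The two networks that define a set in $\mathcal B_K$ have $D\le CK$ real parameters in all. Recall that $M$ affine functions on $\mathbb R^D$ have at most $(2M+1)^D$ sign patterns in $\{-,0,+\}^M$.

Go through the components in topological order. Suppose that, for all earlier components, the index $l$ selected at each of the $n$ points is fixed. Then each argument of the next component $a$, at each point, is a fixed affine function of the parameters. The indices selected by $a$ are therefore determined by the signs of $nKd_a$ affine functions. This multiplies the number of possibilities by at most $n^{CK}$.

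Hence there are at most $n^{CK}$ patterns of indices in total. Given such a pattern, the final comparison depends on the signs of $n$ further linear functions. □

Let $P_n$ denote the empirical measure. In expressions involving $U$ or $Y$, we also write $P$ for the joint law of one observation.

LEMMA 7.3. *Let* (A1) *hold, and let the classes $\mathcal B_K$ have the property in Lemma 7.2. With probability at least $1-1/n$, the following inequalities hold for all $K\ge1$ and $B\in\mathcal B_K$. First,*

$$|P_n\xi1_B|\le C\{(P_n(B)K\delta_n)^{1/2}+K\delta_n\} \tag{14}$$

*for $\xi=I[U\le s]-\Pr(U\le s|X)$ with $s\in\{0,\pm1,\pm1/2,\ldots,\pm1/n\}$. Under* (A2), *this also holds for $\xi=U$ and $\xi=|U|-E[|U|\,|X]$. Second, for all $B'=B\cap\{H>t\}$ with $t\in\mathbb R$,*

$$|P_n(B')-P(B')|\le C\{(\min\{P_n(B'),P(B')\}K\delta_n)^{1/2}+K\delta_n\}. \tag{15}$$

PROOF. Condition on the covariates. For a fixed set, Bernstein's inequality gives $|\sum_{X_i\in B}\xi_i|\le C\{(n_Bv)^{1/2}+v\}$, except with probability $2e^{-v}$. Take $v$ to be a large multiple of $K\log n$, and sum over the subsets, the choices of $\xi$ and $K$. This gives (14).

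For (15), we use the relative deviation inequalities of Vapnik and Chervonenkis ([4], Theorem 5.1). Suppose that a class of sets picks out at most $S$ subsets of any $2n$ points, and put $v=4\log(4S/\eta)/n$. Then, with probability at least $1-2\eta$, all sets in the class satisfy

$$|P_n-P|\le(v\max\{P_n,P\})^{1/2}.$$

This implies $|P_n-P|\le(v\min\{P_n,P\})^{1/2}+v$. For the sets $B'$ we have $S\le(2n+1)(2n)^{CK}$. Take $\eta=n^{-4K}$ and sum over $K$. □

In particular, (15) shows that each of $P(B)$ and $P_n(B)$ is at most twice the other plus $CK\delta_n$. In the proofs of upper bounds we work on the event of Lemma 7.3. Its complement contributes at most $1/n$ to each risk.

PROOF OF THEOREM 3.1.

STEP 1. We show that, for $G,G'\in\mathcal H$ and integers $N\ge L\ge1$, there is a set $B\in\mathcal B_K$, with $K$ as in (8), such that

$$B\subset\{G-G'>1/L\},\qquad P(\{G-G'>C_1/L\}\setminus B)\le CL/N. \tag{16}$$

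Here $C_1=3$. Apply Lemma 7.1 to $G$ and $G'$ with $\mathcal T=\{0,1/L,\ldots,(L-1)/L\}$. If $G^+(x)-G^-(x)>1/L$, the interval $[G^-(x),G^+(x))$ contains a point of $\mathcal T$. By (A1),

$$P\{G^+-G^->1/L\}\le CL/N, \tag{17}$$

and likewise for $G'$. The set $B=\{G^->G'^++1/L\}$ belongs to $\mathcal B_K$ and satisfies the inclusion in (16). Outside the two exceptional sets in (17), the inequality $G-G'>3/L$ implies membership of $B$. This proves (16).

STEP 2. We prove (i). By (14), $T(\widetilde H)\le T(H)\le C$. Hence, for all $K$ and $B\in\mathcal B_K$,

$$\Big|\sum_{X_i\in B}(\widetilde H-H)(X_i)\Big|\le C\{(n_BK\log n)^{1/2}+K\log n\}.$$

Take the set $B$ of (16) for the pair $(\widetilde H,H)$ or $(H,\widetilde H)$. The left-hand side is then at least $n_B/L$, so

$$n_B\le CL^2K\log n. \tag{18}$$

By (15), $P(B)\le CL^2K\delta_n$. With (8) and (16), this gives

$$P\{|\widetilde H-H|>C_1/L\}\le C\big(L/N+L^{r+3-R}N^{R-1}\delta_n\big).$$

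Given $\tau$, put $L=\lceil C_1/\tau\rceil$ and $\vartheta=(L^{r+2}\delta_n)^{1/R}$. If $\vartheta>1$, then (6) is trivial. Otherwise take $N=\lceil L/\vartheta\rceil\ge L$. Both terms are then at most $C\vartheta$, and (6) follows.

To obtain the risk bounds, multiply the smaller of 1 and the right-hand side of (6) by $p\tau^{p-1}$, and integrate over $(0,1]$.

STEP 3. We prove (ii). As in [11, 12], we reduce the problem to level sets. For $G\in\mathcal H$,

$$G^2-2YG=2\int_0^1(t-Y)1_{\{G>t\}}\,dt,\qquad P(G^2-2YG)=\int(G-H)^2dP-\int H^2dP.$$

Put $Z_t(A)=(P_n-P)\{(t-Y)1_A\}$. Since $\widehat H$ minimizes $P_n(G^2-2YG)$,

$$\int(\widehat H-H)^2dP\le4\sup_{G\in\mathcal H}\ \sup_{0\le t\le1}|Z_t(\{G>t\})|. \tag{19}$$

Write $Y=U+\int_0^11_{\{H>s\}}\,ds$. Then (14) and (15) give

$$|Z_t(B)|\le C\{(P(B)K\delta_n)^{1/2}+K\delta_n\},\qquad B\in\mathcal B_K. \tag{20}$$

Let $A=\{G>t\}$. Lemma 7.1 with $L=1$ and $N=2^j$ yields sets $A_j^-\subset A\subset A_j^+$ with $P(A_j^+\setminus A_j^-)\le C2^{-j}$. They are level sets of functions in $\mathcal S_{K_j}$, where $K_j=\lceil C2^{j(R-1)}\rceil$.

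The classes $\mathcal S_K$ increase with $K$ and are closed under arbitrary transformations of the output. Hence such level sets, and set differences of two of them, belong to $\mathcal B_{K_j}$. Decompose

$$1_A=1_{A_0^-}+\sum_{j=1}^{j_*}\big(1_{A_j^-\setminus A_{j-1}^-}-1_{A_{j-1}^-\setminus A_j^-}\big)+1_{A\setminus A_{j_*}^-}.$$

The two sets in the $j$th summand have probability at most $C2^{-j}$, and (20) applies to them. For the last term, put $B=A_{j_*}^+\setminus A_{j_*}^-$. By (14) and (15),

$$|Z_t(A\setminus A_{j_*}^-)|\le(P_n+P)\{(1+|U|)1_B\}\le C(2^{-j_*}+K_{j_*}\delta_n).$$

Therefore

$$|Z_t(A)|\le C\Big\{\sum_{j=0}^{j_*}(2^{j(R-2)}\delta_n)^{1/2}+2^{j_*(R-1)}\delta_n+2^{-j_*}\Big\}.$$

Choose $j_*$ so that $2^{j_*}$ is within a factor 2 of $\delta_n^{-1/R}$. The bound becomes $C\delta_n^{1/R}$ for $R\ge3$ and $C\delta_n^{1/2}\log n$ for $R=2$. With (19), this proves (ii). □

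PROOF OF THEOREM 3.2. Fix a component $a$. Form a set $J$ by choosing one covariate for each bottleneck of $a$. If some covariate does not feed $a$, add one such covariate to $J$ to obtain $J'$. Otherwise let $J'=J$. Thus $\#J=r(a)$ and $\#J'=R(a)$.

For $x\in(0,1]^d$, put $k_j=\lceil Nx_j\rceil$ and $S=\sum_{j\in J'}k_j$. We first show that $\mathcal H$ contains

$$\Lambda\big(2S+\phi(k_J)\big) \tag{21}$$

for every $\phi:\{1,\ldots,N\}^J\to\{0,1\}$ and every nondecreasing $\Lambda:\mathbb R\to[0,1]$.

STEP 1. Let all components be linear for the moment, with the output unrestricted in range. Let $A_j\in\mathbb R^{d_a}$ be the vector of coefficients of $x_j$ in the arguments of $a$. Let $b_j$ be the coefficient of $x_j$ in the output when $m_a\equiv0$. These are polynomials in the slopes of the components other than $a$. We claim that these slopes can be chosen positive and such that the vectors $(A_j,b_j)$, $j\in J$, are pairwise nonproportional.

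Take distinct $j,j'\in J$ and delete $a$ from the graph. Let $V$ consist of the arguments of $a$ and, if $a\ne o$, the vertex $o$. By Menger's theorem, either there are two vertex-disjoint paths from $\{j,j'\}$ to $V$, or a single vertex $w$ meets all paths from $\{j,j'\}$ to $V$.

Consider the second case. Then $w$ feeds $a$, and in the original graph it lies on every path from $j$ or $j'$ to $o$. Both $z_a(j)$ and $z_a(j')$ then equal the last vertex that feeds $a$ and lies on every path from $w$ to $o$. This contradicts the choice of $J$.

So two disjoint paths exist. Stop each at its first vertex in $V$. Put slope 1 on those arcs of the two paths that enter components, and slope 0 on all other arcs that enter components. Since a component has only one child, each of the two covariates then reaches only the vertices of its own path. Thus $(A_j,b_j)$ and $(A_{j'},b_{j'})$ are different coordinate vectors. Some $2\times2$ minor of these two vectors is therefore a nonzero polynomial in the slopes. Positive slopes outside finitely many polynomial zero sets prove the claim. We fix such slopes.

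STEP 2. Let $m_a(y)=\langle\omega,y\rangle$, where $\omega$ has positive entries. Let $c_a>0$ be the coefficient of $u_a$ in the output. The coefficient of $x_j$ in the output is

$$D_j(\omega)=b_j+c_a\langle\omega,A_j\rangle>0.$$

For $j\in J$ we have $A_j\ne0$. By Step 1, the affine functions $D_j$, $j\in J$, vanish on distinct hyperplanes of $\mathbb R^{d_a}$.

Let $(e_j)_{j\in J}$ be a nonzero integer vector, say with $e_{j_1}\neq0$. The rational function $\sum_{j\in J}e_jA_j/D_j(\omega)$ is unbounded near any point at which only $D_{j_1}$ vanishes. So it is not identically zero, and its zeros form a null set. Choose a positive $\omega$ outside these countably many null sets.

Now replace $x_j$ by $k_j/D_j(\omega)$ for $j\in J'$, and by 0 for $j\notin J'$. These nondecreasing transformations can be absorbed into the components that use the covariates. The output becomes $S$. The vector of arguments of $a$ becomes

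$$y(k_J)=\sum_{j\in J}k_jA_j/D_j(\omega),$$

which is an injective function of $k_J$ by the choice of $\omega$.

Choose a smooth, compactly supported function $\bar\phi$ with $\bar\phi(y(k_J))=\phi(k_J)$. Add $\eta\bar\phi$ to $m_a$. For small $\eta>0$, the component remains nondecreasing and $c_a\eta<1$. All components downstream of $a$ are linear, so the output is now $S+c_a\eta\phi(k_J)$. On the finitely many values that occur, $2S+\phi$ is a nondecreasing function of this quantity. Composing $m_o$ with a nondecreasing function into $[0,1]$ therefore gives (21).

STEP 3. We use Assouad's argument in the following form. Suppose that $\mathcal H$ contains $H_0+h\sum_{l=1}^M\phi_l1_{E_l}$ for all $\phi\in\{0,1\}^M$. Suppose that the sets $E_l$ are disjoint with volume $\nu$, and that $n\nu h^2\le\sigma^2$. Then

$$\mathcal M_{n,p}\ge M\nu(h/2)^p/4. \tag{22}$$

Indeed, changing $\phi_l$ changes the law of the sample by at most $1/2$ in Kullback–Leibler divergence, and so by at most $1/2$ in total variation. At each $x\in E_l$, the average of the two pointwise risks is then at least $(h/2)^p/4$. Integration over $x$ and averaging over $\phi$ give (22).

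First take $a$ with $r(a)=r$, and let $\Lambda(s)=s/(2dN+1)$ on $[0,2dN+1]$. Then (22) applies with $h=1/(2dN+1)$, $M=N^r$ and $\nu=N^{-r}$. The choice $N=\lceil(n/\sigma^2)^{1/(r+2)}\rceil$ gives $\mathcal M_{n,p}\ge cn^{-p/(r+2)}$.

Next take $a$ with $R(a)=R$. Some value $s_0$ of $S$ is attained by at least $N^{R-1}/R$ vectors $k_{J'}$. These vectors have distinct subvectors $k_J$, because $J'\setminus J$ has at most one element. With $\Lambda(s)=I[s\ge2s_0+1]$, the function (21) equals

$$I[S>s_0]+\phi(k_J)I[S=s_0].$$

Then (22) applies with $h=1$, $M\ge N^{R-1}/R$ and $\nu=N^{-R}$. The choice $N=\lceil(n/\sigma^2)^{1/R}\rceil$ gives $\mathcal M_{n,p}\ge cn^{-1/R}$. This proves (7).

STEP 4. It remains to treat smooth inner components. Replace each staircase $k_j$ by a smooth nondecreasing function that is constant outside a bounded interval and agrees with $k_j$ on $[0,1]$ except on a set of measure $\eta'$. Each regression function changes only on a set of volume at most $d\eta'$. The law of the sample changes by at most $nd\eta'$ in total variation. For fixed $n$, the bounds of Step 3 are recovered as $\eta'\to0$.

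All components other than $o$ now have bounded derivatives of orders $1,\ldots,k$. Go through the sums in topological order. Multiply the components that enter a sum by a small constant, and divide by that constant in every argument that uses the sum. This leaves $H$ unchanged and makes the derivatives of all components other than $o$ as small as required. □

PROOF OF THEOREM 4.1. In the first case, all paths from a vertex $w$ to $o$ have a common sign $\epsilon_w$, because $w$ can be reached from a covariate. Replace $u_w$ by $\epsilon_wu_w$, and shift the reflected covariates back to $[0,1]$. All components become nondecreasing.

In the second case, choose two paths with common endpoints and opposite signs whose total length is minimal. They have no common interior vertex. They start at a covariate or a sum $w$, and at least one of them has an interior component. Let $a$ be the first component on that path.

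Add a path from a covariate $j$ to $w$ and a path from the common endpoint to $o$. Use linear components, with slopes $\pm1$ of the prescribed signs along these four paths and zero slopes elsewhere. Replace $x_j$ by $k_j=\lceil Nx_j\rceil$. Then $u_w=\pm k_j$, and the two branches cancel, so the output is zero.

Perturb $m_a$ by a small smooth function of $u_w$, as in Step 2 of the previous proof. The output becomes $\eta\phi(k_j)$ for an arbitrary $\phi$ with values in $\{0,1\}$. After a threshold is applied to the output, the class contains every such function $\phi(k_j)$. Now use (22) with $h=1$, $M=N\ge n/\sigma^2$ and $\nu=1/N$. □

PROOF OF THEOREM 4.2. Step 2 of the proof of Theorem 3.1 uses only (16), the counting property of Lemma 7.2 and the bound $T(\widetilde H)\le C$. It therefore suffices to construct classes $\mathcal B_K$ with these two properties and to take any $\widetilde H\in\mathcal H$ with $T(\widetilde H)\le\inf_{\mathcal H}T+1$.

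Let $N\ge L$ and $G=\Psi(x,G_1,\ldots,G_Q)\in\mathcal H$. The right-hand side of (8) increases with $r+R$ when $N\ge L$. So each $G_q$ has brackets $G_q^\pm$ that satisfy (17) and have a common size $K$ as in (8). Since $R\ge2$, we may assume that $K\ge L$.

Round each $G_q^-$ down to a multiple of $1/L$, and insert the results into the center of a ball of (A4) that contains $\Psi$. Call the resulting function $\bar G$. Let $\Omega$ be the set on which $G_q^+-G_q^-\le1/L$ for all $q$. Then $P(\Omega^c)\le CL/N$, and $|G-\bar G|\le C_2/L$ on $\Omega$ for a constant $C_2$. With the same notation for a second function $G'$, the set

$$B=\Omega\cap\Omega'\cap\{\bar G-\bar G'>(2C_2+1)/L\}$$

satisfies (16) with $C_1=4C_2+1$.

Let $\mathcal B_K$ consist of all sets of this form with step functions of size $K$ and with $L\le K$. Consider $n\ge K$ points and fix $L$. By Lemma 7.2, there are at most $n^{CK}$ possibilities for the subset picked out by $\Omega\cap\Omega'$. By its proof, there are at most $n^{CK}(L+1)^{CK}$ possibilities for the rounded values at these points. There are at most $\exp(CL)$ pairs of centers. Summing over $L\le K$ gives the counting property.

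For the lower bound, set all $H_q$ to zero except one with the pair $(r,R)$, and repeat Step 3 of the proof of Theorem 3.2 with $h/Q$ in place of $h$. □

PROOF OF THEOREM 4.3. Lemma 7.2 holds for the union of finitely many architectures. By (14), $T(H)\le\lambda_0$ for a suitable $\lambda_0$. Hence $T(\widetilde H_\lambda)\le\lambda$, and the selected architecture has a value of $r+R$ no larger than that of $\mathcal N$. For $N\ge L$, its brackets therefore also satisfy (8) with the pair of $\mathcal N$. Steps 1 and 2 of the proof of Theorem 3.1 now apply. □

PROOF OF THEOREM 5.1. Let $\widetilde H$ minimize $T_\alpha$. By (14) with $s=0$, we have $T_\alpha(\widetilde H)\le T_\alpha(H)\le C$. Only (18) needs a new proof, and only values $L\le n$ are used there.

If $\widetilde H-H>1/L$ on $B\in\mathcal B_K$, then (A2′) and (14) give

$$\begin{aligned}\sum_{X_i\in B}\{I[Y_i\le\widetilde H(X_i)]-\alpha\}&\ge\sum_{X_i\in B}\{I[U_i\le1/L]-\alpha\}\\&\ge\varepsilon n_B/L-C\{(n_BK\log n)^{1/2}+K\log n\}.\end{aligned}$$

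The bound on $T_\alpha(\widetilde H)$ then implies (18). If $H-\widetilde H>1/L$ on $B$, use $I[Y_i\le\widetilde H(X_i)]\le I[U_i\le-1/L]$ in the same way. □
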